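\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\inputs{\mathcal{X}}
\newcommand\groups{\mathcal{G}}
\newcommand\hyps{\mathcal{H}}
\newcommand\concepts{\mathcal{C}_{\groups,\hyps}}
\newcommand\signs{\{-1,1\}}
\newcommand\dGH{d_{\groups,\hyps}}
\DeclareMathOperator\Ldim{Ldim}
\DeclareMathOperator\opt{opt}
\DeclareMathOperator\sign{sign}

\title{Online multi-group learning by voting over empirical risk minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The optimal mistake bound for online multi-group learning is determined in the group-realizable setting, with adversarial inputs and an unrestricted family of groups.
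If the group-realizable concepts have Littlestone dimension at most $d \geq 2$ on each group, then the worst-case number of mistakes per group in $T$ rounds is $\Theta_d(\sqrt{T} (\log T)^{2^d - 5/2})$; if there is no such $d$, it is linear in $T$.
The rate is attained by a recency-weighted vote over empirical risk minimizers, even when the concepts and the groups both have infinite Littlestone dimension on the whole domain.
\end{abstract}

\section{Introduction}

\emph{Online multi-group learning}~\citep{blum2020} asks one sequential predictor to be accurate on many overlapping subpopulations at once.
There is a family of groups $\groups \subseteq 2^{\inputs}$ and a class of hypotheses $\hyps \subseteq \signs^{\inputs}$.
In round $i$, the learner receives an input $x_i \in \inputs$, predicts $\hat y_i \in \signs$, and then sees the label $y_i$.
We study the case where the labels come from a function that agrees, on each group, with some hypothesis depending on the group.
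The learner then wants to keep
\begin{equation}
  M_g(T) := \bigl|\{ i \in [T] : x_i \in g \text{ and } \hat y_i \neq y_i \}\bigr|
  \quad \text{small for every $g \in \groups$}.
  \label{eq:goal}
\end{equation}

For one group in isolation, the answer is the Littlestone dimension on that group~\citep{littlestone1988}.
For many groups, the known algorithms treat group--hypothesis pairs as experts, so they pay for the complexity of $\groups$ as an online learning problem.
This rules out intervals, half-spaces, and other families of infinite Littlestone dimension.
\citet{deng2024} handle such families by assuming that the inputs are i.i.d.\ or smoothed.
With arbitrary labels, some assumption on the inputs is necessary: if $\groups$ consists of the half-lines and $\hyps$ of the two constants, binary search forces linear regret on a group.
This leaves open whether group-realizability makes \eqref{eq:goal} achievable against adversarial inputs, and at what rate.

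In this work, we answer both questions.
Our starting point is an idea that \citet{ardeshir2026} introduced for batch learning.
They perform empirical risk minimization (ERM) over the class $\concepts$ of all functions that agree with a hypothesis on every group.
This class may be too rich to learn, but an analysis that inspects one group at a time sees only its restriction to that group.
We store one such minimizer after each mistake, and predict by a vote in which a stored concept has weight roughly inversely proportional to its age.
If $\concepts$ has Littlestone dimension at most $d \geq 2$ on $g$, this learner guarantees
\begin{equation}
  M_g(T) = O_d\Bigl( \sqrt{T} \, (\log T)^{2^d - 5/2} \Bigr).
  \label{eq:rate}
\end{equation}
No complexity measure of $\groups$ appears, and the learner needs to know neither $d$ nor $T$.

The rate in \eqref{eq:rate} is optimal for every $d \geq 2$, including the exponent of the logarithm.
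The matching lower bound in Section~\ref{sec:lower} applies to randomized learners and uses a family of groups of VC dimension at most two.
For example, when each group alone can be learned with two mistakes, learning all of them together costs $\Theta(\sqrt{T \log^3 T})$ mistakes per group in the worst case.

The class $\concepts$ is also essential to the result.
In Section~\ref{sec:weak}, we assume only that the \emph{observed} examples in each group are consistent with a hypothesis.
Under this slightly weaker assumption, every learner can be forced to make a linear number of mistakes on some group.

\subsection*{Relation to prior works}

\citet{blum2020} reduce online multi-group learning to sleeping experts~\citep{freund1997,blum2007}, and \citet{acharya2024} avoid the enumeration of $\hyps$.
Both pay for $\log|\groups|$.
A routine combination of sleeping experts with the expert construction of \citet{bendavid2009} gives $O((\Ldim(\groups) + \Ldim(\hyps)) \log T)$ mistakes per group in our setting, where $\Ldim$ denotes Littlestone dimension.
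We know of no earlier general sublinear guarantee for adversarial inputs when $\Ldim(\groups) = \infty$.
\citet{hu2023} study online learning with two classes that may both have infinite Littlestone dimension, but they measure regret over the whole sequence.

Group-realizability originates in batch multi-group learning~\citep{rothblum2021}, where it was introduced by \citet{tosh2022}.
\citet{ardeshir2026} analyze ERM over $\concepts$ when $\groups$ has finite VC dimension; see \citet{bergam2026a} and \citet{okoroafor2026} for later algorithms.
The closest result to ours is due to \citet{bergam2026b}.
They show that with i.i.d.\ data, serving all groups costs at most a polylogarithmic factor more than serving one, for any $\groups$.
They also show that in leave-one-out prediction on $n$ points, the worst-case factor is of order $\min\{|\groups|, \sqrt n\}$.
Both settings rely on exchangeability of training and test points.
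Our results give the corresponding price for adversarial sequences.

Voting over past answers of an ERM or consistency oracle is due to \citet{assos2023} and \citet{kozachinskiy2024}.
So is the strategy of showing that many mistakes force those answers to have large threshold or Littlestone dimension; the relation between these two dimensions is classical~\citep{hodges1997,alon2019}.
Their bounds require finite Littlestone dimension on the whole domain, so that every mistake can be used in the argument.
We can use only the mistakes in an unknown group, which may be a vanishing fraction of all mistakes.
Weights inversely proportional to age were used for a different purpose by \citet{bousquet2002}.
The first level of our lower bound, which yields $\sqrt T$, resembles the trade-off between two kinds of mistakes in apple tasting~\citep{helmbold2000} and the tree construction of \citet{edelman2026} for prediction with abstentions.

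\section{Setting}

We write $[n] := \{1,\dotsc,n\}$, and intervals of indices contain only integers.
Logarithms written $\log$ are in base two.
The following definition is from \citet{ardeshir2026}.

\begin{definition}
  A function $c \colon \inputs \to \signs$ is a \emph{group-realizable concept} for $(\groups,\hyps)$ if $c|_g \in \hyps|_g$ for all $g \in \groups$.
  The class of these functions is $\concepts$.
\end{definition}

We assume that $\concepts$ is non-empty and, except in Section~\ref{sec:weak}, that $y_i = c^*(x_i)$ for some unknown $c^* \in \concepts$.

Recall that $\Ldim(\mathcal F)$ is defined recursively.
A non-empty class has $\Ldim(\mathcal F) \geq 0$, and $\Ldim(\mathcal F) \geq d+1$ if there is a point $x$ such that both subclasses $\{f \in \mathcal F : f(x) = \pm 1\}$ have dimension at least $d$.
We use three standard facts~\citep{littlestone1988,bendavid2009}.
\begin{enumerate}
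  \item[(L1)] A class of dimension at least $d$ has at least $2^d$ members.
  \item[(L2)] Suppose that for each $l < 2^d$ there is a point at which $f_1,\dotsc,f_l$ take one label and $f_{l+1},\dotsc,f_{2^d}$ take the other.
    Then $\Ldim(\{f_1,\dotsc,f_{2^d}\}) \geq d$, by binary search.
  \item[(L3)] The optimal deterministic mistake bound for $\mathcal F$ is $\Ldim(\mathcal F)$.
    Every randomized learner can be forced to make $\min\{T,\Ldim(\mathcal F)\}/2$ mistakes in expectation in $T$ rounds.
\end{enumerate}

\begin{definition}
  For $g \subseteq \inputs$, let $d_g := \Ldim(\concepts|_g)$, and let $\dGH := \sup_{g \in \groups} d_g$.
  The \emph{optimal multi-group mistake bound} is
  \[
    \opt_T(\groups,\hyps) := \inf_{\text{learners}} \ \sup_{c^* \in \concepts} \ \sup_{x_1,\dotsc,x_T \in \inputs} \ \sup_{g \in \groups} \ \mathbb E[M_g(T)],
  \]
  where the expectation is over the randomness of the learner.
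\end{definition}

For $g \in \groups$ we have $d_g \leq \Ldim(\hyps|_g) \leq \Ldim(\hyps)$.
Thus $\dGH$ is finite for \emph{every} $\groups$ whenever $\hyps$ is online learnable.
The adversary in the definition of $\opt_T$ is oblivious, which only strengthens the lower bound.
Our learner is deterministic, so its guarantee also holds for adaptive inputs and for a group chosen in hindsight.

\section{Mistake bound}
\label{sec:upper}

The learner changes its state only after a mistake.
Suppose it has made $s-1$ mistakes, on inputs $z_1,\dotsc,z_{s-1}$.
It holds the set $S$ of these labeled examples, along with concepts $c_1,\dotsc,c_{s-1} \in \concepts$.
Let $K_s := \lfloor \log s \rfloor + 1$.
On input $x$, it does the following.
\begin{enumerate}
  \item Compute the vote, with $\sign(0) := 1$:
    \[
      v := \sign\left( \sum_{t=1}^{s-1} \frac{c_t(x)}{s-t+K_s} \right).
    \]
  \item Run ERM over $\concepts$ on $S \cup \{(x,v)\}$ to get a concept $c$.
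    Predict $v$ if $c$ is consistent with these examples, and predict $-v$ otherwise.
  \item If the prediction is wrong, set $z_s := x$ and $c_s := c$, and add $x$ with its true label to $S$.
\end{enumerate}

\begin{theorem}
  \label{thm:upper}
  Fix any $\groups$ and $\hyps$, any $c^* \in \concepts$, and any sequence of inputs.
  For every $T \geq 1$, every integer $d \geq 2$, and every $g \subseteq \inputs$ with $d_g \leq d$, the learner above satisfies
  \[
    M_g(T) \leq e^{6 \cdot 2^d} \sqrt{T} \, (\log 2T)^{2^d - 5/2}.
  \]
\end{theorem}

Each group receives the bound for its own dimension, and the guarantee extends to sets outside $\groups$.
The learner has no parameters.
Its only access to $\groups$ and $\hyps$ is one ERM call per round.

To set up the proof, note that a prediction of $-v$ is always correct, since $c^*$ is consistent with $S$.
Hence
\begin{equation}
  \text{$c_t$ is correct on $z_1,\dotsc,z_{t-1}$ and wrong on $z_t$.}
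  \label{eq:triangular}
\end{equation}
Let $W_s := \{ t \in [s] : c_t(z_s) \neq c^*(z_s) \}$.
This set contains $s$, as well as a weighted majority of $[s-1]$.
Therefore
\begin{equation}
  \sum_{t \in W_s} \frac{1}{s-t+K_s}
  \geq \frac12 \sum_{i=0}^{s-1} \frac{1}{i+K_s}
  \geq \frac12 \ln \frac{s}{K_s}.
  \label{eq:half}
\end{equation}
For a set $I$ of mistake indices, a \emph{chain of length $r$ in $I$} is a sequence
\[
  t_1 \leq a_1 < t_2 \leq a_2 < \dotsb < t_r \leq a_r
\]
with $a_1,\dotsc,a_r \in I$ and $t_i \in W_{a_l}$ whenever $i \leq l$.
The indices $t_i$ need not belong to $I$.

Theorem~\ref{thm:upper} follows from two lemmas.
The first limits the chains among the mistakes in a group.

\begin{lemma}
  \label{lem:chains}
  Suppose $d_g \leq d$.
  After removing at most one element, the set $\{s : z_s \in g\}$ can be split into two sets, neither of which has a chain of length $2^d$.
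\end{lemma}

\begin{proof}
  Let $I := \{s : z_s \in g\}$ and $r := 2^d$.
  We may assume that $I$ has a chain $(t_i,a_i)_{i \in [r]}$, and we choose one with $a_r$ as small as possible.
  Then $\{s \in I : s < a_r\}$ has no chain of length $r$.
  Suppose that $\{s \in I : s > a_r\}$ has a chain $(t'_i,a'_i)_{i \in [r]}$.

  By \eqref{eq:triangular} and the definition of a chain, $c_{t_i}$ is wrong on $z_{a_l}$ exactly when $i \leq l$.
  The same holds for the second chain.
  By (L2), each of
  \[
    \{c_{t_1},\dotsc,c_{t_r}\}
    \qquad \text{and} \qquad
    \{c_{t'_2},\dotsc,c_{t'_r},c^*\}
  \]
  has Littlestone dimension at least $d$ on $g$.
  All concepts in the first set are wrong on $z_{a_r} \in g$.
  All concepts in the second are correct there, because $t'_i > a_r$ for $i \geq 2$.
  So $d_g \geq d+1$, a contradiction.
\end{proof}

The second lemma shows that \eqref{eq:half} makes any set without long chains sparse.

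\begin{lemma}
  \label{lem:count}
  Let $j \geq 2$ and $n,K \geq 1$ be integers, let $\theta > 0$, and let $L := \sum_{i=1}^n 1/i$.
  Let $I \subseteq [n]$, and suppose each $s \in I$ has a set $W_s \subseteq [s]$ with $s \in W_s$ and
  \[
    \sum_{t \in W_s} \frac{1}{s-t+K} \geq \ln \theta.
  \]
  If $I$ has no chain of length $j+1$, then
  \[
    |I| \leq e^{6j} \, \frac{n}{\theta} \left( L^{j-2} + \frac{L^{j-1}}{K} \right).
  \]
\end{lemma}

\begin{proof}
  Write $\Delta(s,t) := s-t+K$ and $\theta' := \theta e^{-5j}$.
  If $\theta' \leq 1$, the claim follows from $|I| \leq n$, so assume $\theta' > 1$.

  Given $\pi = (t_1,\dotsc,t_p) \in [n]^p$, put $I_0 := I$ and $a_0 := 0$, and define
  \[
    I_i := \{ s \in I_{i-1} : t_i \in W_s \}, \qquad a_i := \min I_i .
  \]
  Call $\pi$ a \emph{path} if $I_i \neq \emptyset$ and $t_i > a_{i-1}$ for all $i \in [p]$.
  Note that $a_i$ is determined by $t_1,\dotsc,t_i$.
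  For a path, $(t_i,a_i)_{i \in [p]}$ is a chain in $I$, so $p \leq j$.
  Moreover,
  \begin{equation}
    p = j \quad \text{implies} \quad I_j = \{a_j\},
    \label{eq:single}
  \end{equation}
  since any other $s \in I_j$ would extend the chain by $t_{j+1} = a_{j+1} = s$.

  For a path $\pi$ of length $p \geq 1$ and $s \in I_p$, let $\rho_i := \Delta(s,t_i)/\Delta(s,a_i) \geq 1$.
  Say that $\pi$ \emph{explains} $s$ if $s \in I_p$, $\rho_p \geq 2$, and $\rho_1 \dotsm \rho_p \geq \theta'$.
  We will bound the sum of
  \[
    \mu(\pi,s) := \prod_{i=1}^p \frac{1}{\Delta(s,t_i)}
  \]
  over all such pairs $(\pi,s)$ from below and from above.

  \medskip\noindent\emph{Each index contributes at least one.}
  Fix $s \in I$, and give each $t \in W_s$ the weight $1/\Delta(s,t) \leq 1$.
  We grow a random path, starting from the empty one.
  Suppose $(t_1,\dotsc,t_i)$ has been built and $s \in I_i$.
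  If $W_s \cap (a_i,s]$ has weight less than one, stop.
  Otherwise, take the shortest initial segment of this set, in increasing order, whose weight is at least one.
  Its weight is at most two.
  Draw $t_{i+1}$ from the segment with probability proportional to weight.
  The result is again a path, and $s \in I_{i+1}$.
  Each $t$ is drawn with probability at most $1/\Delta(s,t)$.

  The process stops at some length $q \leq j$.
  The intervals $(a_{i-1},t_i]$ and $(t_i,a_i]$ for $i \in [q]$, together with $(a_q,s]$, partition $[s]$.
  The weight of $W_s$ in $(a_{i-1},t_i]$ is at most two, and its weight in $(a_q,s]$ is less than one.
  Its weight in $(t_i,a_i]$ is at most
  \[
    \sum_{u=\Delta(s,a_i)}^{\Delta(s,t_i)-1} \frac1u \leq 1 + \ln \rho_i .
  \]
  Hence $\ln\theta \leq 3j+1+\sum_{i \leq q} \ln\rho_i$, which gives
  \[
    \rho_1 \dotsm \rho_q \geq \theta e^{-3j-1} \geq 2^j \theta' > 2^j .
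  \]
  So some $\rho_i$ is at least two.
  If $p$ is the last such index, then $(t_1,\dotsc,t_p)$ explains $s$, because the discarded factors have product at most $2^j$.
  Thus the random path always has a prefix that explains $s$.
  Any given $\pi$ that explains $s$ occurs as a prefix with probability at most $\mu(\pi,s)$, so
  \begin{equation}
    \sum_{\pi \,:\, \pi \text{ explains } s} \mu(\pi,s) \geq 1.
    \label{eq:cover}
  \end{equation}

  \medskip\noindent\emph{Each path contributes little.}
  Fix a path $\pi$ of length $p$.
  Let $J$ be the set of indices it explains, assume $J \neq \emptyset$, and let $s^* := \max J$.
  Every $s \in J$ lies in $[a_p,s^*]$.
  Since $\rho_p \geq 2$ at $s^*$, for all $i \in [p]$ we have
  \[
    s^* - s \leq \Delta(s^*,a_p) \leq \tfrac12 \Delta(s^*,t_p) \leq \tfrac12 \Delta(s^*,t_i),
  \]
  and therefore $\Delta(s,t_i) \geq \Delta(s^*,t_i)/2$.
  Now use $\rho_1 \dotsm \rho_p \geq \theta'$ at $s^*$, and then $s^* \geq t_{i+1}$ for $i < p$:
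  \[
    \sum_{s \in J} \mu(\pi,s)
    \leq |J| \, 2^p \mu(\pi,s^*)
    \leq |J| \, \frac{2^p}{\theta'} \prod_{i=1}^p \frac{1}{\Delta(s^*,a_i)}
    \leq \frac{2^p}{\theta'} \cdot \frac{|J|}{\Delta(s^*,a_p)} \prod_{i=1}^{p-1} \frac{1}{t_{i+1}-a_i}.
  \]
  The ratio $|J|/\Delta(s^*,a_p)$ is at most one, since $|J| \leq s^*-a_p+1$.
  When $p = j$, it equals $1/K$ by \eqref{eq:single}.

  \medskip\noindent\emph{Summing over paths.}
  Sum the last product over all paths of length $p$, in the order $t_p,t_{p-1},\dotsc,t_1$.
  Each of $t_p,\dotsc,t_2$ contributes a factor of at most $L$, and $t_1$ contributes at most $n$.
  With \eqref{eq:cover}, this gives
  \[
    |I| \leq \frac{n}{\theta'} \left( \sum_{p=1}^{j-1} 2^p L^{p-1} + \frac{2^j L^{j-1}}{K} \right)
    \leq 2^j e^{5j} \, \frac{n}{\theta} \left( L^{j-2} + \frac{L^{j-1}}{K} \right).
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
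  Consider the mistakes made in the first $T$ rounds.
  Let $j := 2^d-1$, and let $I$ be either of the two sets from Lemma~\ref{lem:chains}.
  For $s \in [2^{m-1},2^m)$ we have $K_s = m$.
  By \eqref{eq:half}, Lemma~\ref{lem:count} applies to $I \cap [2^{m-1},2^m)$ with $n = 2^m-1$, $K = m$, and $\theta = \sqrt{2^{m-1}/m}$.
  Here $L \leq m$, so
  \[
    \bigl|I \cap [2^{m-1},2^m)\bigr| \leq 2\sqrt2 \, e^{6j} \, 2^{m/2} m^{j-3/2}.
  \]
  Summing over $1 \leq m \leq \log 2T$ gives $|I| \leq 14 e^{6j} \sqrt T (\log 2T)^{j-3/2}$.
  Adding the two sets and the removed element, we get $M_g(T) \leq 29 e^{6j} \sqrt T (\log 2T)^{j-3/2}$.
  Finally, $29 \leq e^6$.
\end{proof}

The group enters the proof only in Lemma~\ref{lem:chains}.
A concept in a chain may have been stored after a mistake far outside $g$, but it is still a member of $\concepts$, so its behavior on $g$ is constrained.
This is why one list of voters serves all groups.
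The offset $K_s$ balances the two terms in Lemma~\ref{lem:count}; with offset one, the proof would lose a factor of $\sqrt{\log T}$.

The restriction to $d \geq 2$ reflects a real change in behavior.

\begin{proposition}
  \label{prop:one}
  There is a learner that makes at most two mistakes on every $g$ with $d_g \leq 1$.
\end{proposition}

\begin{proof}
  Fix $c_0 \in \concepts$, and replace the vote by $v := c_0(x)$.
  Then \eqref{eq:triangular} still holds, and $c_0$ is wrong on every $z_s$.
  Suppose $z_r,z_s,z_t \in g$ with $r<s<t$.
  The concepts $c_0$ and $c_s$ are wrong on $z_s$ and differ on $z_r$.
  The concepts $c_t$ and $c^*$ are correct on $z_s$ and differ on $z_t$.
  Hence $d_g \geq 2$.
\end{proof}

\section{Lower bound}
\label{sec:lower}

No learner improves on the dependence on $T$ in Theorem~\ref{thm:upper}, even with full knowledge of $(\groups,\hyps)$ and unlimited computation.

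\begin{theorem}
  \label{thm:lower}
  For every integer $d \geq 2$, there are a constant $\kappa_d > 0$ and a family $\groups$ of VC dimension at most two on a countable domain for which the following hold.
  \begin{enumerate}
    \item There is a class $\hyps$ with $\Ldim(\hyps|_g) \leq d$ for all $g \in \groups$ such that, for all sufficiently large $T$,
      \[
        \opt_T(\groups,\hyps) \geq \kappa_d \sqrt T \, (\log T)^{2^d-5/2}.
      \]
    \item The same lower bound holds for a class $\hyps'$ with $\Ldim(\hyps') \leq d+3$ on the whole domain.
  \end{enumerate}
\end{theorem}

The second part shows that the logarithmic factors do not arise merely from measuring the hypotheses one group at a time.

\paragraph{Overview of the construction.}

The inputs are the nodes of a binary tree.
The adversary walks down the tree, forcing a mistake at each node, so in effect the learner picks the branch.
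Every branch must therefore contain a large set of nodes on which the concepts are simple.
A string of $T$ signs has either $\Omega(\sqrt T)$ plus signs or a run of $\Omega(\sqrt T)$ minus signs, and both kinds of sets can be made simple.

To gain a logarithm, the adversary restarts whenever the current run takes up a $\delta$ fraction of the time since the last restart.
The runs collected in this way form a set of density $\delta$.
To avoid a restart for $n$ rounds, the learner must interrupt the runs at geometrically spaced times, which takes about $\delta^{-1}\log(\delta n)$ plus signs.
Balancing the two outcomes gives $\sqrt{T \log T}$.
Each further level of nesting, with the signs exchanged, gains another factor of $\sqrt{\log T}$.

\paragraph{Notation.}

We describe the tree by a game.
In round $s$, a \emph{strategy} announces a \emph{forecast} $\psi_s(t) \in \signs$ for every $t<s$, and then an opponent chooses $y_s \in \signs$.
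After one or more rounds, the strategy stops and returns a non-empty set $F$ of rounds on which $y_s$ is constant.
We call this constant the \emph{color} of $F$.
Strategies are deterministic.
For each round $t$, let
\[
  E_t(F) := \{ s \in F : s = t, \text{ or } s>t \text{ and } \psi_s(t) \neq y_s \}.
\]
This will be the set of errors on $F$ of a concept that leaves the branch in round $t$.
The \emph{depth} of $F$ is the maximum, over $s \in F$, of the number of distinct sets $E_t(F)$ that contain $s$.

\paragraph{Concatenation.}

A \emph{$\beta$-concatenation}, for $\beta \in \signs$, plays consecutive \emph{phases}.
Each phase runs some strategy as if the game had just begun.
When $t$ belongs to an earlier phase than $s$, the forecast is $\psi_s(t) := \beta$.
The concatenation ends in one of two ways.
\begin{enumerate}
  \item[(C1)] As soon as a phase returns a set $F$ of color $-\beta$, the concatenation stops and returns $F$.
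    All rounds $t$ of earlier phases have $E_t(F) = F$.
    So the depth of $F$ exceeds its depth within its phase by at most one.
  \item[(C2)] If all phases return sets $F_1,F_2,\dotsc$ of color $\beta$, the concatenation stops according to a specified rule and returns their union $F$.
    For $t$ in phase $i$, we have $E_t(F) = E_t(F_i)$.
    So the depth of $F$ is the largest depth of an $F_i$ within its phase.
\end{enumerate}

\begin{lemma}
  \label{lem:game}
  Let $k,\ell \geq 0$ be integers, and put $\lambda := 2^\ell$ and $D_k := k(k+4)\lambda$.
  Let $\beta \in \signs$, and let $a,b$ be integers with $a \geq D_k$ and $b-a \geq D_k$.
  There is a strategy that always stops after some number $\tau \leq 2^b$ of rounds and returns one of the following:
  \begin{itemize}
    \item a \emph{dense} set, of color $-\beta$, size at least $2^{-a}\tau$, and depth at most $\lfloor (k+3)/2 \rfloor$;
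    \item a \emph{large} set, of color $\beta$, size at least $2^a\lambda^k$, and depth at most $\lfloor (k+2)/2 \rfloor$.
  \end{itemize}
\end{lemma}

\begin{proof}
  We use induction on $k$.
  For $k=0$, let all forecasts be $\beta$.
  If the opponent first plays $-\beta$ in a round $\tau \leq 2^a$, stop and return the dense set $\{\tau\}$.
  Otherwise stop after $2^a$ rounds and return all of them; this set is large, with $E_t(F) = \{t\}$.
  The depth is one in both cases.

  For $k \geq 1$, use a $\beta$-concatenation whose phases are grouped into $4\lambda$ \emph{epochs}, indexed by $i = b-1-4\lambda,\dotsc,b-2$.
  Every phase of epoch $i$ uses the strategy for $k-1$, with $(\beta,a,b)$ replaced by $(-\beta,a_i,i)$, where
  \[
    a_i := i+2-a-(k-1)\ell .
  \]
  These parameters are allowed.
  Indeed, $D_k - D_{k-1} = (2k+3)\lambda$ and $\ell \leq \lambda$, so
  \[
    a_i \geq (b-a) - (k+3)\lambda \geq D_{k-1}
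    \qquad \text{and} \qquad
    i - a_i \geq a-2 \geq D_{k-1}.
  \]
  Epoch $i$ starts new phases until it has lasted at least $2^i$ rounds, so it lasts fewer than $2^{i+1}$ rounds.
  At any time during epoch $i$, the total number of rounds played is therefore less than $2^{i+2} \leq 2^b$.

  Suppose a phase of epoch $i$ returns a large set.
  This set has color $-\beta$, so (C1) applies.
  Its size is at least $2^{a_i}\lambda^{k-1} = 2^{i+2-a} \geq 2^{-a}\tau$, and its depth is at most $\lfloor (k+1)/2 \rfloor + 1$.
  So it is a dense set for $k$.

  Otherwise, all phases return dense sets of color $\beta$, and (C2) applies at the end of the last epoch.
  Epoch $i$ contributes at least $2^{i-a_i} = 2^a\lambda^{k-1}/4$ elements.
  The union has size at least $2^a\lambda^k$ and depth at most $\lfloor (k+2)/2 \rfloor$, so it is a large set for $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
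  Let $k := 2^{d+1}-5$.
  For each integer $m \geq 4k(k+4)$, we build a strategy that lasts at most $2^m$ rounds, and then turn it into a learning problem.

  \medskip\noindent\emph{The strategy.}
  Let $\lambda = 2^\ell$ be the largest power of two that is at most $m/(4k(k+4))$.
  Put $a := \lfloor (m-k\ell)/2 \rfloor$ and $b := m-1$.
  Since $k \geq 3$, we have $m \geq 84$ and $k\ell \leq m/28$.
  Hence $a$ and $b-a$ are both at least $m/4 \geq D_k$.
  Form a $1$-concatenation of copies of the strategy in Lemma~\ref{lem:game} with $\beta = 1$ replaced by $\beta=-1$, starting new phases until at least $2^{m-1}$ rounds have been played.
  In case (C1), it returns a large set, of size at least $2^{a+k\ell}$ and depth at most $\lfloor (k+2)/2 \rfloor+1$.
  In case (C2), it returns a union of dense sets, of size at least $2^{m-1-a}$ and depth at most $\lfloor (k+3)/2 \rfloor$.
  So for every complete play $y$, the returned set $F(y)$ satisfies
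  \begin{equation}
    |F(y)| \geq \tfrac12 \sqrt{2^m\lambda^k}
    \qquad \text{and} \qquad
    \text{$F(y)$ has depth at most $2^d-1$}.
    \label{eq:set}
  \end{equation}

  \medskip\noindent\emph{The groups and hypotheses.}
  Let $\inputs_m$ be the set of histories $y_{<s} = (y_1,\dotsc,y_{s-1})$ after which the strategy has not yet stopped.
  For each complete play $y$, define the group $g_y := \{y_{<s} : s \in F(y)\}$ and a function $h_y \colon \inputs_m \to \signs$ as follows.
  If $u$ is a prefix of $y$, then $h_y(u) := y_{|u|+1}$.
  Otherwise, $u$ and $y$ first differ at some position $t \leq |u|$, and $h_y(u)$ is the forecast for $t$ that the strategy announces after history $u$.

  Let $\inputs$ be the disjoint union of the $\inputs_m$, and let $\groups$ consist of all the groups $g_y$.
  Let $\hyps$ contain all functions whose restriction to each $\inputs_m$ is of the form $h_y$.
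  Note that $\hyps \subseteq \concepts$.

  Fix a play $y$, and let $\beta$ be the color of $F(y)$.
  The function $h_y$ equals $\beta$ throughout $g_y$.
  If another play $y'$ first differs from $y$ at position $t$, then $h_{y'}(y_{<s})$ equals $y_s$ for $s<t$, equals $-y_s$ for $s=t$, and equals $\psi_s(t)$ for $s>t$.
  Therefore
  \begin{equation}
    \{ s \in F(y) : h_{y'}(y_{<s}) \neq \beta \} = E_t(F(y)).
    \label{eq:errors}
  \end{equation}
  By \eqref{eq:set}, at each point of $g_y$, at most $2^d-1$ members of $\hyps|_{g_y}$ take the label $-\beta$.
  By (L1), $\Ldim(\hyps|_{g_y}) \leq d$.

  \medskip\noindent\emph{The mistakes.}
  Fix a learner and a large $T$, and let $m := \lfloor \log T \rfloor$.
  Define a play $y$ one sign at a time.
  Present $x_s := y_{<s} \in \inputs_m$, and let $y_s$ be a label that the learner predicts with probability at most $1/2$ on this input after the preceding examples.
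  The probability is over all of the learner's randomness, so $y$ is a fixed sequence.
  If the game stops before round $T$, repeat the last example.
  The labels agree with $h_y$, and $\mathbb E[M_{g_y}(T)] \geq |F(y)|/2$.
  The bound in the first part now follows from \eqref{eq:set}, since $2^m > T/2$, $\lambda > m/(8k(k+4))$, and $k/2 = 2^d-5/2$.

  \medskip\noindent\emph{The VC dimension of $\groups$.}
  All of our strategies have the following property: if $s \in F$, then $F \cap [s-1]$ is determined by $y_{<s}$ and the color of $F$.
  This is clear in the base case of Lemma~\ref{lem:game}.
  It is preserved by concatenation, because the color tells us which of (C1) and (C2) applies, and the history determines the sets returned by finished phases.
  Thus the groups containing a history $u$ induce at most two patterns on the prefixes of $u$.
  Three shattered points would lie in a common group, so two of them would be prefixes of the third.
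  The groups containing the third would then induce four patterns on these two, which is impossible.

  \medskip\noindent\emph{The second part.}
  Every round lies in $k+2$ nested phases: one for each level $0,\dotsc,k$ of Lemma~\ref{lem:game}, and the whole game as level $k+1$.
  By induction using (C1) and (C2), each non-empty $E_t(F)$ is either $\{t\}$ or the intersection of $F$ with a single phase of some level.

  For a given level, a history $y_{<s}$ determines the prefix after which the phase containing round $s$ began.
  Partition $\inputs_m$ into \emph{cells} according to this prefix.
  Along any play, the cells of a level cut out exactly the phases of that level.
  Count singletons as cells too, so each input lies in at most $k+3$ cells.
  Let $\hyps'$ consist of the two constant functions and all functions obtained from a constant by flipping it on one cell.
  By \eqref{eq:errors}, every member of $\hyps$ agrees on each group with a member of $\hyps'$.
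  So $\hyps \subseteq \mathcal C_{\groups,\hyps'}$, and the sequences used above remain valid.

  To learn $\hyps'$, predict $-1$ until the first mistake and then $1$ until the second.
  A hypothesis consistent with both mistakes is either the constant $-1$ flipped on a cell containing the first input, or the constant $1$ flipped on a cell containing the second.
  There are at most $2(k+3) < 2^{d+2}$ of these.
  By (L1) and (L3), $d+1$ further mistakes suffice, and so $\Ldim(\hyps') \leq d+3$.
\end{proof}

\paragraph{Implications.}

Together, the results so far determine which problems are learnable and give the worst-case rate at each dimension.

\begin{corollary}
  We have $\opt_T(\groups,\hyps) = o(T)$ if and only if $\dGH < \infty$.
  If $\dGH \leq 1$, then $\opt_T(\groups,\hyps) \leq 2$.
  For each fixed $d \geq 2$, as $T \to \infty$,
  \[
    \sup_{(\groups,\hyps) \,:\, \dGH \leq d} \opt_T(\groups,\hyps) = \Theta_d\Bigl( \sqrt T \, (\log T)^{2^d-5/2} \Bigr).
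  \]
\end{corollary}

\begin{proof}
  If $\dGH = \infty$, apply (L3) on a group with $d_g \geq T$ to get $\opt_T(\groups,\hyps) \geq T/2$.
  The other claims follow from Theorem~\ref{thm:upper}, Proposition~\ref{prop:one}, and Theorem~\ref{thm:lower}.
\end{proof}

\section{Online learning without a group-realizable concept}
\label{sec:weak}

Call a labeled sequence \emph{group-consistent} if, for each $g \in \groups$, its examples in $g$ are consistent with some $h \in \hyps$.
This is all that the sleeping experts approach needs.
It is weaker than our assumption because the labels need not extend to a member of $\concepts$.
The difference resembles the one between partial and total concept classes~\citep{alon2021}, and here it decides learnability.

\begin{proposition}
  \label{prop:weak}
  There are a family $\groups$ of VC dimension at most two and a class $\hyps$ with $\Ldim(\hyps) \leq 3$ such that, for every learner and every $T$, some group-consistent sequence has $\mathbb E[M_g(T)] \geq T/4$ for some $g \in \groups$.
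\end{proposition}

\begin{proof}
  Let $\inputs$ be the set of finite sign strings.
  Let $\hyps$ contain the functions that differ from a constant on at most one point.
  No such function takes each label twice, so $\Ldim(\hyps) \leq 3$.
  For each infinite string $w$ and each $\beta \in \signs$, let $\groups$ contain
  \[
    g_{w,\beta} := \{ w_{<s} : s \geq 1,\ w_s = \beta \}.
  \]
  The groups containing a string induce at most two patterns on its prefixes, so the VC dimension is at most two, as before.

  Present $x_s := y_{<s}$, with $y_s$ chosen so that the learner errs with probability at least $1/2$.
  If $x_s \in g_{w,\beta}$ and $y_s \neq \beta$, then $s$ is the first position at which $y$ and $w$ differ.
  This happens at most once per group, so the sequence is group-consistent.
  If $w$ extends $y$, then $g_{w,1}$ and $g_{w,-1}$ cover all $T$ inputs.
  One of them receives at least $T/4$ mistakes in expectation.
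\end{proof}

Theorem~\ref{thm:upper} applies to this same pair $(\groups,\hyps)$ with $d = 3$.
The gap comes entirely from requiring valid labels on inputs that have not been presented.
Our learner relies on exactly this requirement when it lets old concepts vote on new inputs.

\section{Discussion and future directions}

Under group-realizability, online learnability depends only on the Littlestone dimension of the concepts within individual groups.
The interaction among groups affects the rate, and its worst-case effect already occurs at VC dimension two.
Our bounds match for fixed $d$ as $T$ grows, but their leading constants are far apart, so the regime where $d$ grows with $T$ remains open.
It would also be useful to determine the rate for specific families, such as half-spaces.

Our learner is efficient only relative to ERM over $\concepts$, which \citet{ardeshir2026} show is NP-hard in general.
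By Proposition~\ref{prop:weak}, any general replacement must exploit more than the consistency of each group with the observed data.
We do not know whether a tractable relaxation of $\concepts$ can supply what is needed.

\end{document}
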